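# The Path-Length Price of Hysteresis in Hybrid Feedback Navigation Among Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hysteresis keeps measurement errors from making a hybrid controller chatter, but it lengthens the robot's paths. We determine by how much, for a velocity-controlled point robot among finitely many disjoint balls (at least one) in $\mathbb R^n$, $n\ge2$. We consider globally convergent controllers with closed flow and jump sets, a continuous feedback in each mode, and a memory that changes only at jumps. If errors of size $\delta$ cannot cause chattering, then from some initial position and mode the path exceeds the shortest one by at least $(2-o(1))\delta$, however many modes are used. Given a map, a globally asymptotically stabilizing controller with finitely many modes attains $(2+o(1))\delta$, with an input that is continuous across every jump. The constant 2 is the same in every dimension and every obstacle configuration. Three modes in total suffice for such a continuous input and an excess of $O(n\delta)$. Two modes cannot provide this continuity if the nominal law is kept near the target and far away. The bounds concern noise-free solutions and hold when $\delta$ is at most one hundredth of the smallest radius or clearance.

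## I. Introduction

### A. Motivation

No continuous feedback brings a robot to its target from every point of a sphere world [2]. Hybrid feedback does, by choosing a side of each obstacle, and hysteresis protects that choice against noise. A robot that keeps its earlier choice, however, sometimes takes the longer way round.

This tension is visible in the controller of Cheniouni, Berkane and Tayebi [1]. They obtain locally shortest maneuvers and a continuous velocity by selecting the nearer of two virtual destinations. They note that this rule collapses the hysteresis region and gives up robustness, and their convergence theorem is stated for Zeno-free solutions. They also leave open whether shortest paths can be combined with global asymptotic stability (GAS) among arbitrarily many obstacles. We ask how much length a given amount of hysteresis must cost, and whether continuity of the input adds to that cost.

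### B. Related Work

Hybrid obstacle avoidance with hysteresis was developed in [3], [4], without optimality guarantees. Shortest paths around one ball are generated by the tangent law of [5] and by its hybrid version [6], which [1] applies to one obstacle at a time.

The closest work on global optimality is by Prieur and Trélat [7]. They obtain robust, quasi-optimal stabilization through a hysteresis between the minimum-time feedback and auxiliary controllers near its singular set, using countably many components. Ancona and Bressan [8] construct nearly time-optimal patchy feedbacks. Both papers treat more general dynamics than ours, and both use discontinuous inputs. To our knowledge, the least loss compatible with a prescribed hysteresis margin has not been determined, even for one ball.

Continuous inputs have been obtained by adding continuous controller states [9], [12], or by matching the modes where nominal solutions switch [1], [11]. We match the modes wherever a flow set meets its jump set.

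We borrow several ideas. Switching on a gap between potentials, and displacing critical points by diffeomorphisms, come from synergistic control [9], [10]. Estimating the length of gradient lines level by level follows Kurdyka [18]. Our piecewise affine potential is inspired by discrete Morse theory [19], and our visibility argument uses power diagrams [20].

### C. Contributions and Organization of the Paper

For the controllers defined in Section III, and for small $\delta$, we prove the following.

- **A lower bound for any memory:** No globally convergent controller follows shortest paths from all initial positions and modes. A hysteresis margin $\delta$ costs at least $(2-o(1))\delta$.
- **A matching controller:** An excess of $(2+o(1))\delta$ over the *globally* shortest path is attained with GAS, finitely many modes and a continuous input.
- **Three modes:** The excess remains $O(n\delta)$ with three modes in total, whatever the number of obstacles. Three is the minimum for continuity across all jumps, among controllers that use the nominal law near the target and far away.

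Unlike the controller of [1], ours use a map, and we make no claim about their computational cost.

Section II collects the tools, Section III formulates the problem, Section IV presents the results, and Section V concludes. The proofs are in the Appendix.

## II. Notations and Preliminaries

The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$. Gradient lines are traversed downwards. The index of a nondegenerate critical point is the number of negative eigenvalues of the Hessian. Hybrid solutions are understood as in [13].

**Fact 1** ([14], [15, Ch. 6]). *On a closed Riemannian manifold, every smooth function can be $C^2$-approximated by a Morse–Smale function, that is, a Morse function whose stable and unstable manifolds meet transversally. For such a function, a limit of gradient lines is a chain of gradient lines joined at critical points, and the index strictly decreases along the chain.*

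**Fact 2** ([16]). *An orientation-preserving smooth embedding of $\mathcal B(0,1)$ in $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$ that is the identity outside a compact set.*

**Fact 3** ([17]). *If finitely many convex polyhedra have a common point, the distance to their intersection is at most a constant times the largest of the distances to them.*

For a smooth function $f$ and a compact set $\mathcal K$, define
$$\Lambda(f,\mathcal K):=\int_{\mathbb R}\sup\{1/\|\nabla f(x)\| : x\in\mathcal K,\ f(x)=t\}\,dt,\qquad \sup\varnothing:=0 .$$
Gradient arcs in $\mathcal K$ that cover non-overlapping intervals of levels have total length at most $\Lambda(f,\mathcal K)$. This quantity is subadditive in $\mathcal K$, is unchanged by increasing affine changes of $f$, and scales linearly under dilations of space.

If the critical points of $f$ in $\mathcal K$ are interior and nondegenerate, then $\Lambda(\cdot,\mathcal K)$ is bounded on a $C^2$-neighborhood of $f$. Indeed, $\|\nabla f\|\ge c|f-f(p)|^{1/2}$ near each critical point $p$, with $c>0$ stable under perturbation.

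Finally, consider a single obstacle $\mathcal B(c,r)$. If the segment from $x$ to $a$ crosses it, the shortest path between these points consists of two tangent segments and an arc. Its length is
$$\phi(\|x-c\|)+\phi(\|a-c\|)+r\,\angle(x-c,a-c),\qquad \phi(t):=\int_r^t\sqrt{1-r^2/\tau^2}\,d\tau. \tag{1}$$
Otherwise the length is $\|x-a\|$. The resulting function of $x$ is $C^1$ wherever $x\ne a$ and the angle is less than $\pi$. Its negative gradient is the unit initial direction of the shortest path.

## III. Problem Formulation

The robot $\dot x=u$ moves in $\mathcal X:=\mathbb R^n\setminus\bigcup_{k=1}^b\mathring{\mathcal O}_k$, where $\mathcal O_k:=\mathcal B(c_k,r_k)$. The target is the origin, and the nominal law is $u=-\gamma x$ with $\gamma>0$. Let $r_0$ be the least of the radii, the distances between obstacles, and the distances from the target to the obstacles.

**Assumption 1.** $n\ge2$, $b\ge1$, $r_0>0$ and $0<\delta\le r_0/100$.

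This assumption holds throughout. Let $d(x,y)$ be the length of a shortest path in $\mathcal X$, and let $V(x):=d(x,0)$. Replacing the chords of a segment by circular arcs gives
$$d(x,y)\le\min\left\{\tfrac\pi2\|x-y\|,\ \|x-y\|+\|x-y\|^3/r_0^2\right\}. \tag{2}$$

A *controller* has a nonempty set $Q$ of modes, possibly infinite. Each mode $q$ has closed sets $\mathcal F_q,\mathcal J_q$ with union $\mathcal X$, a continuous feedback $u_q:\mathcal F_q\to\mathbb R^n$, and nonempty sets $G(x,q)\subset Q$ for $x\in\mathcal J_q$. The closed loop is
$$\dot x=u_q(x),\ \ \dot q=0\quad(x\in\mathcal F_q),\qquad\qquad x^+=x,\ \ q^+\in G(x,q)\quad(x\in\mathcal J_q).$$
The mode is the entire memory. For the controller of [1], it includes the obstacle index and the virtual destinations. We study the following properties.

- **Global navigation:** Every maximal solution is complete, and its position tends to $0$.
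- **Margin $\delta$:** For no $x\in\mathcal X$ is there an infinite sequence with $y_i\in\mathcal J_{q_i}\cap\mathcal B(x,\delta)$ and $q_{i+1}\in G(y_i,q_i)$. Thus measurement errors of size $\delta$ cannot make the logic switch forever at one position.
- **Bumpless switching:** If $x\in\mathcal F_q\cap\mathcal J_q$, and one or more jumps at $x$ lead to a mode $q'$ with $x\in\mathcal F_{q'}$, then $u_{q'}(x)=u_q(x)$.

Bumpless switching keeps the input continuous even when a disturbance carries the robot into a jump set. It is therefore stronger than continuity along nominal solutions.

A controller is *regular* if it navigates globally, $Q$ is finite, $G$ has a closed graph, and each $u_q$ is nominal outside a compact subset of $\mathcal X\setminus\{0\}$. A regular controller satisfies the hybrid basic conditions [13, Assumption 6.5] and renders $\{0\}\times Q$ GAS.

The *excess* of a globally navigating controller is
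$$E:=\sup\{\text{length of the path}-V(x(0,0))\},$$
where the supremum is over all maximal noise-free solutions, from all initial positions and modes. We seek the least excess compatible with margin $\delta$.

## IV. Main Results

### A. Lower bound

A margin $\delta$ forces every ball of radius $\delta$ in $\mathcal X$ to lie in the flow set of a single mode. We place such a ball just behind an obstacle, where shortest paths move directly away from an axis. The next lemma shows that a field without zeros must carry some point a long way before it reaches that axis.

**Lemma 1.** *Let $v$ be a continuous unit vector field on a closed ball of radius $\delta$. Let $\mathcal L$ be a line through the center, and let $s(x)$ be the distance from $x$ to $\mathcal L$. Some integral curve of $v$ in the ball runs from a point $a$ to $\mathcal L$ and has length at least $2\delta-s(a)$.*

*Proof:* See Appendix A.

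**Theorem 1.** *Every globally navigating controller has $E>0$. If it has margin $\delta$, then*
$$E\ge 2\delta-3\delta^{3/2}/\sqrt{r_0}.$$

*Proof:* See Appendix B.

Thus, in this class of controllers, shortest paths from every initial state are incompatible with GAS.

**Remark 1.** The initial mode is arbitrary, as it is in the definition of GAS. If it is prescribed instead, the proof shows that measurement errors of size at most $2\delta$ at time zero can produce the unfavorable mode.

### B. Control design

The following lemma allows a single mode to serve all distant positions.

**Lemma 2.** *For every $\varepsilon>0$ there is $R$ such that $\mathcal B(0,R/2)$ contains the obstacles and the function $L_\infty(x):=V(Rx/\|x\|)+\|x\|-R$ satisfies $V\le L_\infty\le V+\varepsilon$ for $\|x\|\ge R$.*

*Proof:* See Appendix C.

Take $\varepsilon:=\delta^3/(32r_0^2)$, the corresponding $R$, and $\varepsilon':=\varepsilon\delta/R$.

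*1) Base modes:* A base mode $j$ has a domain $\mathcal N_j$, a potential $L_j\ge V$, and a unit field $v_j$ along which $L_j$ decreases at unit rate. It may be selected on a set $\mathcal A_j$.

| Mode | $\mathcal N_j$ | $L_j$ | $v_j$ | $\mathcal A_j$ |
|---|---|---|---|---|
| home | $\mathcal B(0,r_0/2)$ | $V$ | $-x/\lVert x\rVert$ | $\mathcal B(0,r_0/3)$ |
| far | $\{\lVert x\rVert\ge R\}$ | $L_\infty$ | $-x/\lVert x\rVert$ | $\{\lVert x\rVert\ge 2R\}$ |
| local, at $y$ | $\mathcal X\cap\mathcal B(y,4\delta)$ | $d(\cdot,a_y)+V(a_y)$ | $-\nabla L_j$ | $\mathcal X\cap\mathcal B(y,\varepsilon'/4)$ |

In the last row, $y\in\mathcal X$ satisfies $r_0/4\le\|y\|\le2R$, and the virtual destination $a_y$ lies at arc length $5\delta$ along a shortest path from $y$ to the target. By (2), $a_y\notin\mathcal N_j$. The ball $\mathcal B(a_y,10\delta)$ meets at most one obstacle, so (1) shows that $v_j$ is continuous near $\mathcal N_j$. This field is the normalized tangent law of [1], [5].

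Keep finitely many local modes, so that the relative interiors of the sets $\mathcal A_j$ cover $\mathcal X$. For $x\in\mathcal A_j$,
$$\mathcal X\cap\mathcal B(x,3\delta)\subset\mathcal N_j,\qquad L_j(x)-V(x)\le\begin{cases}\varepsilon&\text{for the far mode},\\ \varepsilon'&\text{otherwise}.\end{cases} \tag{3}$$

*2) Flow and jump sets:* With $g:=2\delta+2\delta^3/r_0^2+4\varepsilon$, define
$$\mathcal F_j:=\{x\in\mathcal N_j: L_j(x)-V(x)\le g\},\qquad \mathcal J_j:=\overline{\mathcal X\setminus\mathcal F_j}.$$

*3) Entry modes:* To make the jumps bumpless, we add copies of the base modes that start out in the direction of the preceding mode.

**Lemma 3.** *Let $i,j$ be base modes, and let $z\in\mathcal F_i\cap\mathcal J_i$ lie in the relative interior of $\mathcal A_j$. The field $v_j$ can be modified within $\mathcal B(z,\delta)$ so that:*

- *it remains a continuous unit field that does not point into an obstacle;*
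- *it equals $v_i$ on a closed relative neighborhood $\mathcal P\subset\mathcal A_j$ of $z$;*
- *$L_j$ decreases by at least $(1-\varepsilon/R)\ell-\varepsilon'$ along every integral arc of length $\ell$.*

*Proof:* See Appendix D.

The modified field, with the sets $\mathcal F_j$ and $\mathcal J_j$, is an *entry mode of type $j$*. The base mode $j$ also has type $j$. For each $i$, cover the compact set $\mathcal F_i\cap\mathcal J_i$ by the relative interiors of finitely many sets $\mathcal P$.

At $x\in\mathcal J_i$, a mode of type $i$ may jump to any of these entry modes with $x\in\mathcal P$. If $x$ lies in none of those interiors, it may also jump to any base mode $j$ with $x\in\mathcal A_j$. In every mode, the input is $\gamma\|x\|$ times the unit field.

**Theorem 2.** *This controller is regular and bumpless, has margin $\delta$, and satisfies $E\le2\delta+3\delta^3/r_0^2$.*

*Proof:* See Appendix E.

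Let $E^*(\delta)$ be the infimum of the excess over globally navigating controllers with margin $\delta$. Theorems 1 and 2 give
$$2-3\sqrt{\delta/r_0}\ \le\ \frac{E^*(\delta)}{\delta}\ \le\ 2+3(\delta/r_0)^2 .$$
Neither bound depends on $n$ or $b$, and both hold whether or not bumpless switching is required.

### C. Continuity with three modes

The number of modes in Theorem 2 grows as $\delta\to0$. We now ask how few modes can keep the input continuous and the excess linear in $\delta$.

**Proposition 1.** *A regular bumpless controller has at least three modes.*

*Proof:* See Appendix F.

The three-mode design starts from a potential whose gradient lines are all nearly shortest. Let $\mathcal B(0,R/2)$ contain the obstacles, and regard $\mathcal D:=\{x\in\mathcal X: r_0/10\le\|x\|\le R\}$ as a subset of a large flat torus.

**Lemma 4.** *For every $\varepsilon>0$ there are a Morse–Smale function $W$ on the torus and a compact set $\mathcal Z\subset\mathcal D$ such that:*

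- *(a) $|W-V|\le\varepsilon$ on $\mathcal D$;*
- *(b) $(x-c_k)^\top\nabla W<0$ on $\partial\mathcal O_k$, and $x^\top\nabla W>0$ for $\|x\|\in\{r_0/10,R\}$;*
- *(c) every critical point in $\mathcal D$ has index at least 1 and norm at least $r_0/2$;*
- *(d) $\|\nabla W\|\ge1$ on $\mathcal D\setminus\mathcal Z$, and $\Lambda(W,\mathcal Z)\le\varepsilon$.*

*Proof:* See Appendix G.

The critical points of $W$ may be much closer to each other than $\delta$. To create a margin, we form three copies of $W$ and slide their critical points onto three separated families of level sets of $V$. For this design, set $h:=3\delta$ and $\varepsilon:=h/20$, and take $R$ and $W$ from Lemmas 2 and 4.

**Lemma 5.** *The critical points $p\in\mathcal D$ of $W$ have disjoint compact neighborhoods $\mathcal T_p\subset\mathring{\mathcal D}$, and there are smooth functions $W_{-1},W_0,W_1$ equal to $W$ outside them, such that:*

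- *(a) $W_q$ has exactly one critical point $p_q$ in $\mathcal T_p$. It is interior and nondegenerate, $V(p_q)\in qh+3h\mathbb Z$, and $W_{q'}(p_q)<W_q(p_q)$ for $q'\ne q$;*
- *(b) $\Lambda(W_q,\mathcal T_p)\le250h$ and $\max_{\mathcal T_p}W_q\le\min_{\mathcal T_p}V+13h+2\varepsilon$;*
- *(c) if a gradient line of $W$ passes from $\mathcal T_p$ to $\mathcal T_{p'}$ with $p'\neq p$, then $p'$ has smaller index than $p$.*

*Proof:* See Appendix H.

Item (b) limits the cost of each displaced critical point to $O(\delta)$, and item (c) ensures that a solution meets at most $n$ of them. A local modification then matches the inputs at the jumps.

**Theorem 3.** *There is a regular bumpless controller with $Q=\{-1,0,1\}$, margin $\delta$ and $E\le2300\,n\delta$.*

*Proof:* See Appendix I.

## V. Conclusion

For the controllers considered here, a hysteresis margin $\delta$ costs $(2+o(1))\delta$ in worst-case path length, in every sphere world of dimension at least two. Continuity of the input does not change this constant. For regular controllers it requires three modes, and three already give the optimal order in each fixed dimension. We do not know whether the factor $n$ in Theorem 3 can be removed, or whether a bounded number of modes can attain the constant 2.

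## Appendix

### A. Proof of Lemma 1

Center the ball at $0$, with $\mathcal L$ as the last coordinate axis. Suppose first that $v$ is smooth and that the claim fails. The maximal backward curve in the ball from any point of the diameter on $\mathcal L$ then has length less than $2\delta$, so it meets the boundary sphere.

Let $I_+$ and $I_-$ be the sets of points of the diameter whose backward curves meet the closed upper and lower hemispheres, respectively. They are closed, cover the diameter, and contain one pole each. Hence they have a common point.

The curve ending at that point passes through a point $a$ of one hemisphere and then through a point $a'$ of the other, possibly with $a=a'$. Its length $\ell$ from $a$ satisfies
$$s(a)+\ell\ \ge\ s(a)+|a_n|+|a_n'|+s(a')\ \ge\ \|a\|+\|a'\|=2\delta,$$
a contradiction.

For continuous $v$, approximate it uniformly by smooth unit fields. Keep at most the last $2\delta$ of each resulting curve, and apply the Arzelà–Ascoli theorem. ∎

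### B. Proof of Theorem 1

Let $\pi_k(x):=\|x-c_k\|^2-r_k^2$, and choose $k$ minimizing $\pi_k(0)$. For $j\ne k$, the affine function $\pi_j-\pi_k$ is nonnegative at $0$, positive on $\mathcal O_k$ and negative on $\mathcal O_j$. So no other obstacle meets the convex hull of $\{0\}\cup\mathcal O_k$.

Write $c=c_k$, $r=r_k$, $e=c/\|c\|$, $\mathcal L=\mathbb Re$ and $\mathcal B:=\mathcal B(c+(r+\delta)e,\delta)\subset\mathcal X$. For $x\in\mathcal B$, a shortest path to $0$ around $\mathcal O_k$ alone stays in the union of that convex hull and $\mathcal B(c,r+2\delta)$. It is therefore feasible, and (1) gives
$$V(x)=\text{const}+\phi(\|x-c\|)-r\theta(x),\qquad\theta(x):=\angle(x-c,e).$$
On $\mathcal B$ we have
$$0\le\phi\le\int_0^{2\delta}\sqrt{2t/r}\,dt=\frac{8\delta^{3/2}}{3\sqrt r},\qquad r\theta(x)\ge\frac{r\,s(x)}{r+2\delta}\ge s(x)-\frac{2\delta^2}{r}.$$
Consequently, for $a\in\mathcal B$ and $a'\in\mathcal B\cap\mathcal L$,
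$$V(a')-V(a)\ge s(a)-3\delta^{3/2}/\sqrt{r_0}. \tag{4}$$

Start from any mode and perform jumps at points of $\mathcal B$ for as long as possible. By the margin, this ends in a mode $q$ with $\mathcal J_q\cap\mathcal B=\varnothing$. The field $u_q$ has no zero in $\mathcal B$, since a zero would give a constant complete solution.

Lemma 1, applied to $u_q/\|u_q\|$, gives a curve of length $\ell\ge2\delta-s(a)$ from some $a$ to some $a'\in\mathcal L$. After reparametrization, it begins a maximal solution, whose total length is at least $\ell+V(a')$. By (4), $E\ge2\delta-3\delta^{3/2}/\sqrt{r_0}$.

If no margin is assumed, the point $c+re$ still lies outside some $\mathcal J_q$. Otherwise a solution would jump there forever. Since $\mathcal J_q$ is closed, it misses $\mathcal B$ for small $\delta$, and the same argument gives $E>0$. ∎

### C. Proof of Lemma 2

Let the interior of $\mathcal B(0,R_0)$ contain the obstacles. For unit vectors $\nu$ and $t\ge R_0$, the quantity $f_t(\nu):=V(t\nu)-t$ is nonnegative and nonincreasing in $t$.

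Take a shortest path from $t\nu$, rotate the part before it first reaches $\mathcal B(0,R_0)$, and reconnect it along the boundary sphere. This gives $|f_t(\nu)-f_t(\nu')|\le R_0\angle(\nu,\nu')$. Hence $f_t$ converges uniformly as $t\to\infty$. The claim follows from $L_\infty(t\nu)-V(t\nu)=f_R(\nu)-f_t(\nu)$. ∎

### D. Proof of Lemma 3

Each $L_j$ changes by at most 2 per unit length along curves in $\mathcal N_j$.

If $v_j(z)=-v_i(z)$, first tilt $v_j$ slightly near $z$. For $z\notin\partial\mathcal X$, tilt it in an orthogonal direction, on a neighborhood that misses $\partial\mathcal X$. For $z\in\partial\mathcal X$, both vectors are tangent to the obstacle, and we tilt towards its outward normal. A small tilt leaves the rate of decrease of $L_j$ above $1-\varepsilon/(2R)$.

Now both fields have component at least some $c>0$ in the direction of $v_i(z)+v_j(z)$, on some ball $\mathcal B(z,\mu_0)$. For $\mu<\mu_0/2$, take a normalized convex combination that equals $v_i$ on $\mathcal P:=\mathcal X\cap\mathcal B(z,\mu/2)$ and $v_j$ outside $\mathcal B(z,\mu)$. It does not point into an obstacle, and its component in that direction is still at least $c$.

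During one stay in $\mathcal B(z,\mu_0)$, an integral arc therefore has length at most $2\mu/c$ in $\mathcal B(z,\mu)$. Visits to the smaller ball during different stays are at least $\mu_0$ apart in arc length. So an arc of length $\ell$ has length at most $(2\mu/c)(1+\ell/\mu_0)$ in $\mathcal B(z,\mu)$. Each unit of this length reduces the decrease of $L_j$ by at most 3. Taking $\mu$ small proves the claim. ∎

### E. Proof of Theorem 2

By construction, $Q$ is finite, $G$ has nonempty values and a closed graph, and the input is nominal for $\|x\|\le r_0/10$ and for $\|x\|\ge3R$. No field points into an obstacle, and $\|u_q(x)\|=\gamma\|x\|$. All maximal solutions are thus complete by [13, Proposition 6.10]. On each $\mathcal N_j$,
$$|L_j(x)-L_j(y)|\le d(x,y)+\varepsilon. \tag{5}$$

**Bumpless switching.** A jump to type $j$ occurs in $\mathcal A_j$. By (3) and (5), the robot must then travel at least $\delta$ to reach $\mathcal J_j$. In particular, jumps occur one at a time. Jumps from $\mathcal F_i\cap\mathcal J_i$ lead only to entry modes whose field there is $v_i$.

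All modes of type $i$ also have the field $v_i$ on this set. Indeed, $\mathcal J_i$ is closed and misses $\mathcal A_i$, so the modifications in Appendix D can be, and are, taken in neighborhoods that miss $\mathcal J_i$.

**Margin.** Consider successive jumps at $y,y'\in\mathcal B(x,\delta)$, to types $j$ and $j'$. By (3), $x\in\mathcal N_j\cap\mathcal N_{j'}$, and $y'$ lies in the relative interior of $\mathcal N_j$. Since $y'\in\mathcal J_j$, we have $L_j(y')\ge V(y')+g$. With $\delta':=\delta+\delta^3/r_0^2$, inequalities (2), (3) and (5) give
$$L_{j'}(x)\le V(y')+\delta'+2\varepsilon\le L_j(x)-g+2\delta'+3\varepsilon=L_j(x)-\varepsilon.$$
The potentials are nonnegative, so no such sequence of jumps is infinite.

**Excess.** After at most one initial jump, the potential has a value $L^0\le V(x(0,0))+g$. A subsequent piece of solution of length $\ell$ has at most $1+\ell/\delta$ jumps and $2+\ell/\delta$ flow intervals. At most $1+\ell/R$ jumps lead to the far type, because that type is entered at radius at least $2R$ and left at radius $R$. By (3) and Lemma 3,
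$$0\le L^0-(1-\varepsilon/R)\ell+\varepsilon'(3+2\ell/\delta)+\varepsilon(1+\ell/R).$$
Thus $(1-4\varepsilon/R)\ell\le L^0+4\varepsilon$.

If $\|x(0,0)\|\le3R$, then (2) gives $\ell\le6R$, and hence $\ell\le L^0+28\varepsilon$. A solution starting farther out first moves radially to radius $3R$, with $L_\infty$ decreasing at unit rate, so it obeys the same final bound. Therefore
$$E\le g+28\varepsilon=2\delta+3\delta^3/r_0^2.$$

Every solution thus has finite length and finitely many jumps. Since its speed is $\gamma\|x\|$, every maximal solution converges to $0$. ∎

### F. Proof of Proposition 1

Suppose $Q=\{1,2\}$. No solution jumps forever at a point $x\ne0$. Away from $0$, every jump therefore changes the mode, and $\mathcal J_1$ and $\mathcal J_2$ are disjoint.

On $\mathcal X\setminus\{0\}$, set $v:=u_2$ on $\mathcal J_1$ and $v:=u_1$ elsewhere. Bumpless switching makes $v$ continuous. At each point, $v$ is the field of a mode that must flow there. So $v$ has no zero and does not point into an obstacle, and it has degree 1 on each $\partial\mathcal O_k$.

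On a small and on a large sphere about $0$, we have $v=-\gamma x$, of degree $(-1)^n$. Additivity of the degree gives $(-1)^n=(-1)^n+b$, contradicting $b\ge1$. For one mode, use $v=u_1$. ∎

### G. Proof of Lemma 4

**Step 1: A graph of nearly shortest paths.** For small $\kappa>0$, choose convex polytopes with
$$\mathcal O_k\subset\mathring{\mathcal C}_k,\qquad \mathcal C_k\subset\mathcal B(c_k,r_k+\kappa),\qquad \mathcal B(0,R-\kappa)\subset\mathcal C_\infty\subset\mathring{\mathcal B}(0,R).$$
Choose also a convex polytope $\mathcal C_0\subset\mathcal B(0,3r_0/4)$ whose interior contains $\mathcal B(0,r_0/2)$. Put $\Omega:=\mathcal C_\infty\setminus\bigcup_{k=0}^b\mathring{\mathcal C}_k$. Below, $o(1)$ is uniform as $\kappa\to0$.

Every $a\in\Omega$ is joined to $0$ by a polygonal path in $\Omega\cup\mathcal C_0$ of length at most $V(a)+o(1)$. To obtain one, push a shortest path radially out of the open balls of radii $r_k+2\kappa$, adding an initial radial segment if needed. Then project it onto $\mathcal C_\infty$ and inscribe a fine polygon.

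Form a *coarse* arrangement from the facet hyperplanes of the polytopes and a grid, so that its cells in $\Omega$ have diameter at most $\kappa$. Fix a polygonal path as above from each coarse vertex in $\Omega$. Add finitely many hyperplanes so that these paths are unions of edges of the resulting *fine* arrangement.

Consider the graph formed by the fine edges in $\Omega$ and the segments from $0$ to the fine vertices on $\partial\mathcal C_0$. Let $\hat V$ be the distance to $0$ in this graph.

A fine vertex in the relative interior of a coarse cell of positive dimension lies on a line of the fine arrangement within that cell's affine hull. Following the line leads to a fine vertex in a coarse cell of lower dimension. Hence a coarse vertex is reached along edges of total length at most $n\kappa$. It follows that $V\le\hat V\le V+o(1)$ at all vertices.

**Step 2: A piecewise affine potential.** Define $U$ at the barycenter of each fine cell $\sigma\subset\Omega$ as follows.

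- At a vertex, $U=\hat V$.
- If $\sigma$ is an edge whose end values of $\hat V$ differ by its length, use their mean.
- Otherwise use $\max_\sigma\hat V+\kappa\dim\sigma$, with the maximum over the vertices of $\sigma$.

Interpolate affinely on the barycentric subdivision. Every edge of the subdivision has slope at least 1 in absolute value, and $U(x)\ge\|x\|$ by convexity of the norm.

Extend $U$ by positive homogeneity inside $\mathcal C_0$ and outside $\mathcal C_\infty$. Inside $\mathcal C_k$, $k\ge1$, extend it affinely along the rays from $c_k$, with $U(c_k):=\max_{\mathcal D}V+R+1$.

Now $U$ is continuous, and it is affine on each cell of a finite polyhedral complex covering $\mathbb R^n$. All edges, including the unbounded ones, have absolute slope at least 1. Every vertex of this complex in $\Omega$ has a descending edge. Also $|U-V|=o(1)$ on $\mathcal D$. Fix $\kappa$ so that this error is less than $\varepsilon/2$.

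**Step 3: Smoothing.** Let $U_\eta$ be the mollification of $U$ at radius $\eta$. Almost everywhere, $(x-c_k)^\top\nabla U=U(x)-U(c_k)<0$ in $\mathcal C_k$, $k\ge1$. Likewise, $x^\top\nabla U=U(x)>0$ inside $\mathcal C_0$ and outside $\mathcal C_\infty$. So $U_\eta$ satisfies (b) for small $\eta$.

By Fact 3 and compactness, there is $K$ such that, for small $\eta$ and $x\in\mathcal D$, the cells meeting $\mathcal B(x,\eta)$ have a common point within $K\eta$ of $x$. If $x$ is farther than $K\eta$ from every vertex, these cells share an edge. The derivative of $U$ along that edge is the same on all of them, so $\|\nabla U_\eta(x)\|\ge1$.

Near a vertex $z\in\Omega$, we have $U_\eta(z+\eta y)=U(z)+\eta f_z(y)$. Here $f_z$ is the mollification, at radius 1, of the homogeneous function that describes $U-U(z)$ near $z$. It is independent of $\eta$, is unbounded below, and satisfies $\|\nabla f_z\|\ge1$ outside $\mathcal B(0,K)$.

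**Step 4: Removing local minima.** We change $f=f_z$ on a compact set into a Morse function $\tilde f_z$ without local minima.

Choose $a$ with $f(a)+2<\min_{\mathcal B(0,K)}f$. Choose a smooth function $F(y)=\varphi(\|y-a\|^2)$, with $\varphi'>0$, such that $F(a)=f(a)+1$, $F<f$ on $\mathcal B(0,K)$, and $F-f\to\infty$ at infinity. Let $\omega$ be smooth and even, with $\omega(t)=|t|$ for $|t|\ge1$ and $\omega''>0$ on $(-1,1)$. Set
$$f^\tau:=\tfrac12\big(f+F-\tau\,\omega((f-F)/\tau)\big).$$

Where $|f-F|>\tau$, this equals $\min(f,F)$ and has no critical point. On the compact set $\{|f-F|\le\tau\}$, the norms of $\nabla f$ and $\nabla F$ lie between positive constants independent of small $\tau$. At a critical point,
$$\lambda\nabla f+(1-\lambda)\nabla F=0,\qquad\lambda=(1-\omega')/2.$$
Thus $\lambda$ stays away from 0 and 1, and both $\omega''$ and $\|\nabla f-\nabla F\|$ stay away from 0. The Hessian
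$$\lambda\nabla^2f+(1-\lambda)\nabla^2F-\frac{\omega''}{2\tau}(\nabla f-\nabla F)(\nabla f-\nabla F)^\top$$
therefore has a negative eigenvalue for small $\tau$. A compactly supported, $C^2$-small Morse perturbation gives $\tilde f_z$.

**Step 5: Assembly.** Choose $K'>K$ so that all these changes are supported in the interior of $\mathcal B(0,K')$. Let $\mathcal Z:=\bigcup_z\mathcal B(z,K'\eta)$. On each of these balls, replace $U_\eta$ by $U(z)+\eta\tilde f_z((x-z)/\eta)$.

Multiply the result by $1+\eta$, extend it from a neighborhood of $\mathcal D$ to the torus, and apply Fact 1 with a sufficiently small perturbation. The finitely many functions $\tilde f_z$ do not depend on $\eta$, so the properties of $\Lambda$ give $\Lambda(W,\mathcal Z)=O(\eta)$. For small $\eta$, items (a)–(d) hold. ∎

### H. Proof of Lemma 5

**Step 1: An arc through each critical point.** The unstable manifold of $p$ has positive dimension. By transversality and Lemma 4(c), the stable manifolds of the other critical points in $\mathcal D$ meet it in positive codimension. In a Morse chart of the unstable manifold, we can therefore choose a short diameter whose endpoints lie in none of them.

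Continue both ends along gradient lines, and round the two corners. These lines leave $\mathcal D$, which they can do only through the inner sphere. That sphere is at distance at least $0.4r_0>13h$ from $p$.

We obtain a smooth embedded unit-speed arc $\Gamma:[-13h,13h]\to\mathring{\mathcal D}$ in the unstable manifold, with $\Gamma(0)=p$, which follows gradient lines for $|s|\ge\varepsilon$. The function $w:=W\circ\Gamma$ satisfies $w''(0)<0$ and $sw'(s)<0$ for $s\ne0$. The arcs of different critical points are disjoint.

By Lemma 4(a) and (d), $V(p)-V(\Gamma(4h))\ge4h-4\varepsilon\ge3h$. Hence there are $s_q\in[0,4h]$ with $V(\Gamma(s_q))\in qh+3h\mathbb Z$.

**Step 2: Coordinates.** Near $p$, take coordinates in which $\Gamma$ is the first axis. The usual proof of the Morse lemma, completing the square in the first variable first, preserves this axis. It gives $W=W(p)-t^2+z^\top Sz$, where $z\in\mathbb R^{n-1}$ and $S$ is diagonal with entries $\pm1$.

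Extend $z$ to transverse coordinates along the whole arc. Define $s$ near the arc by $w(s)=W-z^\top Sz$, with the sign of the branch. This is smooth near $p$ because $w''(0)<0$, and elsewhere because $w'\ne0$. In the coordinates $(s,z)$,
$$W=w(s)+z^\top Sz.$$
Let $\mathcal T_p:=\{|s|\le13h,\ \|z\|\le\rho\}$, with $\rho$ small.

**Step 3: Item (a).** Take a smooth cutoff $\beta$ supported in $(-13h,13h)$, equal to 1 on $[0,4h]$, with $|\beta'|\le1/(8h)$. Take a smooth cutoff $\chi$ supported in the open unit ball, equal to 1 near $0$, with $\|\nabla\chi\|\le2$. Both have values in $[0,1]$. On $\mathcal T_p$, set
$$W_q:=w(\sigma)+z^\top Sz,\qquad \sigma:=s-s_q\,\beta(s)\,\chi(z/\rho).$$

Since $\partial_s\sigma\ge1/2$, the map $(s,z)\mapsto(\sigma,z)$ is a diffeomorphism of $\mathcal T_p$ that is the identity near its boundary. The only critical point of $W_q$ in $\mathcal T_p$ is thus $p_q=\Gamma(s_q)$, and it is nondegenerate. For $q'\ne q$,
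$$W_{q'}(p_q)=w(s_q-s_{q'})<w(0)=W_q(p_q).$$

**Step 4: Item (b).** For small $\rho$, the Euclidean norms of $\partial x/\partial s$ and $\partial x/\partial z$ are at most $2$ and $h/\rho$. Write $m:=\|\nabla W_q\|$. We have
$$\partial_sW_q=w'(\sigma)\partial_s\sigma,\qquad \partial_zW_q=w'(\sigma)\partial_z\sigma+2Sz,\qquad \|\partial_z\sigma\|\le8h/\rho.$$
These give
$$|w'(\sigma)|\le4m,\qquad \|z\|\le17mh/\rho. \tag{6}$$
Consider a point at level $W_q=t$, and put $\Delta:=|t-w(0)|$.

*Case 1: $w(0)-w(\sigma)\le\|z\|^2$.* Then $\Delta\le2\|z\|^2\le2\rho^2$, and (6) gives $1/m\le17\sqrt2\,h/(\rho\sqrt\Delta)$. The integral of this bound over the levels with $\Delta\le2\rho^2$ is $136h$.

*Case 2: $w(0)-w(\sigma)>\|z\|^2$.* Then $1/m$ is at most
$$\psi_\rho(t):=\sup\big\{4/|w'(\sigma)| : |t-w(\sigma)|\le\min(\rho^2,\,w(0)-w(\sigma))\big\}.$$
For the values of $\sigma$ in this supremum, $\Delta\le2(w(0)-w(\sigma))\le Cw'(\sigma)^2$, with $C$ independent of $\rho$. So $\psi_\rho$ has bounded support and is dominated by $4\sqrt{C/\Delta}$. As $\rho\to0$, it converges for $t\ne w(0)$ to $\sup\{4/|w'(\sigma)|:w(\sigma)=t\}$. The integral of this limit is at most four times the length of the arc, that is, $104h$.

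By dominated convergence, $\Lambda(W_q,\mathcal T_p)\le250h$ for small $\rho$. The second inequality in (b) follows from $W_q\le W(p)+\rho^2$ and $V\ge V(p)-13h-O(\rho)$ on $\mathcal T_p$.

**Step 5: Item (c).** Suppose gradient lines pass from $\mathcal T_p$ to $\mathcal T_{p'}$ for arbitrarily small $\rho$. A subsequence converges to a chain from a point of the unstable manifold of $p$ to a point of the unstable manifold of $p'$. This yields a chain from $p$ to $p'$, so the index decreases by Fact 1. There are finitely many pairs, so (c) holds for small $\rho$. ∎

### I. Proof of Theorem 3

**Step 1: Matching the inputs.** Modes are counted modulo 3. Fix one of the points $p_q$. Let $H$ be the Hessian of $W_q$ there, and let $e$ be a unit eigenvector of $H$, with eigenvalue $\lambda\ne0$. Define
$$\mathcal S_\pm:=\{y:\|y\|=1,\ \pm e^\top y\ge0\},\qquad k_\pm(y):=\tfrac12(y\pm2e)^\top H(y\pm2e).$$
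On $\mathcal S_\pm$,
$$(Hy)^\top\nabla k_\pm(y)=\|Hy\|^2\pm2\lambda^2e^\top y>0. \tag{7}$$

The derivative of $k_\pm$ along $e$ does not vanish on $\mathcal B(0,1)$. So $k_\pm$, together with the $n-1$ coordinates orthogonal to $e$, embeds this ball in $\mathbb R^n$.

The vector $a_\pm:=\nabla W_{q\pm1}(p_q)$ is nonzero by Lemma 5(a). Compose the embedding with the inverse of an invertible matrix whose first row is $a_\pm^\top$. Since $n\ge2$, the matrix can be chosen so that the composition preserves orientation. Fact 2 gives a diffeomorphism $\Theta_\pm$, equal to the identity outside some $\mathcal B(0,K)$ with $K>1$, such that $a_\pm^\top\Theta_\pm=k_\pm$ on $\mathcal B(0,1)$.

For small $\mu$, replace $W_{q\pm1}$ on the *patch* $\mathcal B(p_q,K\mu)\subset\mathcal T_p$ by
$$\tilde W_{q\pm1}(p_q+\mu y):=W_{q\pm1}\big(p_q+\mu\Theta_\pm(y)\big).$$
Do this for all $p$ and $q$, and leave the functions unchanged elsewhere. The patches are disjoint, and no critical point is created.

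Let $v_q:=-\nabla\tilde W_q/\|\nabla\tilde W_q\|$. As $\mu\to0$, uniformly for $y$ in compact sets (avoiding $0$ in the second limit),
$$\nabla\tilde W_{q\pm1}(p_q+\mu y)\to\nabla(a_\pm^\top\Theta_\pm)(y)\ne0,\qquad v_q(p_q+\mu y)\to-Hy/\|Hy\|.$$
By (7), $v_q$ decreases $\tilde W_{q\pm1}$ at a uniform rate for $y$ in a fixed neighborhood of $\mathcal S_\pm$.

Within that neighborhood, replace $v_{q\pm1}$ by a normalized convex combination of $v_{q\pm1}$ and $v_q$ that equals $v_q$ on $p_q+\mu\mathcal S_\pm$. Throughout the patch, $\tilde W_{q\pm1}$ then decreases along $v_{q\pm1}$ at a rate bounded below independently of $\mu$.

**Step 2: The controller.** Outside $\mathcal D$, use the field $-x/\|x\|$, blended with $-\nabla W/\|\nabla W\|$ in two thin shells adjoining $\mathcal D$. By Lemma 4(b), the shells are crossed inwards, along a length that tends to 0 with their thickness. Define
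$$u_q:=\gamma\|x\|v_q,\qquad \mathcal J_q:=\bigcup_p\mathcal B(p_q,\mu),\qquad \mathcal F_q:=\overline{\mathcal X\setminus\mathcal J_q}.$$
For $x\in\mathcal B(p_q,\mu)$, let $G(x,q)$ consist of those modes $q\pm1$ for which $\pm e^\top(x-p_q)\ge0$. This map has a closed graph.

By Lemma 5(a) and (2), the jump sets of different modes are more than $2\delta$ apart for small $\mu$. Hence the margin is $\delta$, and jumps occur one at a time. They are bumpless by Step 1. Maximal solutions are complete, as in Appendix E.

**Step 3: Excess.** In $\mathcal D$, the value $\tilde W_q(x)$ decreases during flows. For small $\mu$, it also decreases at jumps, by Lemma 5(a).

At the first point $x_1$ of a solution in $\mathcal D$, this value is at most $V(x_1)+13h+2\varepsilon$, since the patches do not change the range of $W_q$ on $\mathcal T_p$. Throughout $\mathcal D$, it is at least $r_0/10-\varepsilon$. We split the length traveled in $\mathcal D$ into four parts.

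1. Outside $\mathcal Z$ and the sets $\mathcal T_p$, the value decreases at rate at least 1. This part is at most $V(x_1)-r_0/10+13h+3\varepsilon$.
2. The part in $\mathcal Z$ outside the sets $\mathcal T_p$ is at most $\Lambda(W,\mathcal Z)\le\varepsilon$.
3. On a patch where the current mode was modified, the value ranges over an interval of length $O(\mu)$ and decreases at a uniform rate. For small $\mu$, these parts total at most $\varepsilon$.
4. The rest consists of gradient arcs of the functions $W_q$ in the sets $\mathcal T_p$. Outside these sets, all modes follow gradient lines of $W$. By Lemmas 4(c) and 5(c), at most $n$ of the sets are visited. This part is at most $3n\cdot250h$.

Inside the inner sphere, the robot travels at most $\varepsilon$ more than its distance to the target. If it starts beyond radius $R$, then Lemma 2 shows, for thin shells, that its length up to $x_1$ is at most $V(x(0,0))-V(x_1)+2\varepsilon$. Altogether,
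$$E\le750nh+13h+8\varepsilon\le2300\,n\delta.$$
As in Appendix E, finite length implies finitely many jumps and convergence to $0$. The controller is therefore regular. ∎
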